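\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\operatorname{St}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Nb}{\mathbf N}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Jb}{\mathbf J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\plados}{\textsc{Plados}}

\title{A Short Proof of Linear Speedup for\\
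Decentralized Landing on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landing methods let a network optimize under orthogonality constraints
without computing retractions. Li and Hu recently introduced such a method,
\plados, and proved a unified stochastic bound that implies linear speedup
in the number of nodes. We give a short, self-contained proof of their bound
under the same assumptions. We extend the objective to be constant along
normal directions. One expansion of the cubic landing map then shows that
landing and communication contract the constraint error and barely increase
the extended objective. What remains is the Euclidean descent lemma and one
telescoping sum. The proof gives explicit constants and removes a factor
\(n\) from the network term. With \(n\) nodes, batch size \(b\), variance
\(\sigma^2\), and heterogeneity \(\xi^2\), the rate after \(K\) iterations is
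\(O(\sigma/\sqrt{nbK}+\xi^{2/3}/K^{2/3}+n/K)\).
\end{abstract}

\section{Introduction}

Principal component analysis and low-rank estimation both ask for a matrix
with orthonormal columns. When the data are spread over \(n\) nodes that can
exchange messages only along the edges of a graph, such tasks take the form
\begin{equation}
 \min_{X\in\St}f(X):=\frac1n\sum_{i=1}^nf_i(X),
 \qquad \St:=\{X\in\R^{p\times r}:X^\top X=I_r\},
 \label{eq:problem}
\end{equation}
with node \(i\) seeing only stochastic gradients of \(f_i\).

The \plados{} algorithm of \citet{LiHu} treats \eqref{eq:problem} without
ever restoring feasibility exactly. Each node applies a cubic correction to
its matrix, averages with its neighbors, and takes a stochastic gradient
step. Their main result, Theorem~3.7, bounds the Riemannian gradient at the
projected network average. The leading noise term is proportional to
\(\sigma^2/(nb)\), which gives linear speedup.

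The difficulty is that the cubic correction carries no stepsize. A direct
descent estimate charges its full squared length, which can be as large as
the squared distance of a typical node from the manifold. This charge does
not shrink with \(n\), and it spoils the speedup. Li and Hu avoid it by a
refined expansion of the polar projection, followed by second- and
fourth-moment estimates of the disagreement. We know of no other proof.

Can the theorem be proved as directly as its Euclidean counterpart? We show
that it can. We apply the ordinary descent lemma to the scalar function
\(h=f\circ P_{\St}\), where \(P_{\St}\) is the polar projection, and we base
it at the network average \emph{after} landing. The correction then never
enters the quadratic term. Its own cost is small because, to first order, it
moves the average along a level set of \(h\).

\subsection{Related Work}

\paragraph{Euclidean decentralized SGD.}
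Linear speedup for nonconvex objectives is usually proved by pairing a
descent inequality for the average with a recursion for the disagreement
\citep{Lian,Koloskova}. We follow this pattern. Lemmas~\ref{lem:disagreement}
and~\ref{lem:descent} below are the analogues of Lemmas~12 and~11 of
\citet{Koloskova}.

\paragraph{Decentralized methods with retractions.}
\citet{Chen} analyze a feasible stochastic method on the Stiefel manifold,
and \citet{DengHu} study projected gradient methods on compact submanifolds.
The almost-sure bound on disagreement that we use is of the kind proved in
\citet[Lemma~4.1]{Chen}. In their final estimate, the higher-order terms
involve a uniform gradient bound in place of \(\xi\) and \(\sigma\).

\paragraph{Retraction-free methods.}
Landing is due to \citet{Ablin}, and the fixed coefficient \(1/3\) appears in
\citet{Zhang}. Composing the objective with a map that suppresses normal
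directions is the idea behind constraint dissolving \citep{Xiao}; our \(h\)
is a version of it, used only in the analysis. In a centralized nonsmooth
setting, \citet{Cui} expand the polar map at the point reached after the
normal step.

The closest work is \citet{LiHu}, and we keep several of its ideas. These
are the contraction obtained by separating consensus and zero-average errors,
the invariance of the polar factor along normal directions, the second-order
tangential drift of the average, and the use of an almost-sure bound on
higher-order terms. We prove what we need of them from scratch.
Table~\ref{tab:comparison} shows which parts of their argument become
unnecessary.

\begin{table}[t]
\caption{The two proofs of the unified stochastic bound.}
\label{tab:comparison}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.17\textwidth}p{0.44\textwidth}p{0.29\textwidth}}
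\toprule
\textbf{Step}&\textbf{\citet{LiHu}}&\textbf{This paper}\\
\midrule
Contraction&Derivative on the normal bundle, its perturbation, and
integration along normal segments&One polynomial expansion\\
Landing average&Separate ambient and tangent estimates&The same expansion\\
Descent&Polar expansion with a product remainder; coercivity from a
Sylvester equation&Descent lemma for \(h\)\\
Disagreement&Comparison with a retracted point; bound on the normal part of
the gradient&Triangle inequality\\
Accumulation&Scalar energy lemma and fourth-moment lemma&One telescoping sum\\
Stepsize cap&Six conditions&Two conditions\\
\midrule
Network term&\(n(\xi^2+\sigma^2/b)\sum_k\alpha_k^3\)
&\((\xi^2+\sigma^2/b)\sum_k\alpha_k^3\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof of the full theorem.}
We cover both stepsize schedules, initial points that are neither feasible
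nor in consensus, and all \(\sigma,\xi\ge0\). The only outside inputs are
calculus and textbook facts about the polar decomposition and the tangent
space of \(\St\). We never compute the derivative of the polar projection or
estimate a fourth moment.

\item \textbf{A sharper bound as a by-product.}
The constants are explicit and the network term loses its factor \(n\). For
networks with a uniform spectral gap, linear speedup is guaranteed after
order \(n^3\) iterations instead of \(n^5\).
\end{itemize}

\section{Problem Formulation and \plados}

The setting is that of \citet{LiHu}. We write \(\norm\cdot\) for the
Frobenius norm and \(\norm\cdot_2\) for the spectral norm. Put
\(\sym(A)=(A+A^\top)/2\) and \(P_XU=U-X\sym(X^\top U)\). We use two standard
facts.
\begin{itemize}
\item For \(Q\in\St\), the map \(P_Q\) is the orthogonal projection onto the
tangent space, the normal space is \(\{QA:A=A^\top\}\), and
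\(\grad f(Q)=P_Q\nabla f(Q)\) \citep[Section~7.3]{Boumal}.
\item A matrix \(Y\) of full column rank factors uniquely as \(Y=QH\) with
\(Q\in\St\) and \(H=H^\top\succ0\). The factor
\(Q=P_{\St}(Y):=Y(Y^\top Y)^{-1/2}\) is the unique point of \(\St\) nearest
to \(Y\) \citep{Higham}. By this formula, it depends smoothly on \(Y\).
\end{itemize}

A bold letter denotes a stack \(\Xb=(X_1,\dots,X_n)\) and a hat denotes its
average \(\widehat X=n^{-1}\sum_iX_i\), so that
\(\norm{\widehat X}\le\norm\Xb/\sqrt n\). Let
\(d(\Xb)=\min_{Q\in\St}\norm{\Xb-\one\otimes Q}\). We have
\[
 \norm{\Xb-\one\otimes Q}^2
 =\norm{\Xb-\one\otimes\widehat X}^2+n\norm{\widehat X-Q}^2 .
\]
So if \(d(\Xb)<1\), then \(\widehat X\) has full column rank and
\(d(\Xb)=\norm{\Xb-\bar\Xb}\), where \(\bar X=P_{\St}(\widehat X)\) and
\(\bar\Xb=\one\otimes\bar X\).

\subsection{Assumptions}

The following are Assumptions~2.1--2.3 of \citet{LiHu}. We write \(\E_k\)
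for expectation conditional on everything that precedes the \(k\)th round of
sampling.

\begin{assumption}[Smoothness and sampling]
\label{ass:oracle}
For some \(R_0>0\), every \(f_i\) is \(C^2\) near the tube
\(\{X:\operatorname{dist}(X,\St)\le R_0\}\). While the iterates \(X_{i,k}\)
lie in this tube, the mini-batch gradients \(B_{1,k},\dots,B_{n,k}\), each
from \(b\) samples, are conditionally independent and satisfy
\(\E_kB_{i,k}=\nabla f_i(X_{i,k})\) and \(\norm{B_{i,k}}\le G\) almost
surely. The directions \(S_{i,k}=P_{X_{i,k}}B_{i,k}\), whose conditional
means are \(G_{i,k}=P_{X_{i,k}}\nabla f_i(X_{i,k})\), satisfy
\(\E_k\norm{S_{i,k}-G_{i,k}}^2\le\sigma^2/b\).
\end{assumption}

\begin{assumption}[Heterogeneity]
\label{ass:heterogeneity}
\(n^{-1}\sum_i\norm{\nabla f_i(Q)-\nabla f(Q)}^2\le\xi^2\) for all
\(Q\in\St\).
\end{assumption}

\begin{assumption}[Network]
\label{ass:network}
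The mixing matrix \(W\) is symmetric and doubly stochastic, and
\(\sigma_2(W):=\norm{W-J}_2<1\), where \(J=\one\one^\top/n\).
\end{assumption}

On stacks these matrices act as \(\Wb=W\otimes I_p\) and
\(\Jb=J\otimes I_p\).

\subsection{The \plados{} algorithm}

Let \(\phi(X)=X-\frac13X(X^\top X-I_r)\), and let \(\Phi\) apply \(\phi\) to
each block. From a deterministic \(\Xb_0\), the algorithm iterates
\begin{equation}
 \Yb_k=\Wb\Phi(\Xb_k),\qquad \Xb_{k+1}=\Yb_k-\alpha_k\Sb_k,
 \label{eq:update}
\end{equation}
with either \(\alpha_k\equiv\alpha_0\) or \(\alpha_k=\alpha_0/\sqrt{k+1}\).
The first half of \eqref{eq:update} is called the penalty-only step.

\section{Convergence Analysis}

We treat the penalty-only step first, then add the stochastic step, and
finally sum over the iterations.
Assumptions~\ref{ass:oracle}--\ref{ass:network} are in force throughout.
The proofs are in Appendices~\ref{app:geometry}--\ref{app:rates}.

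\subsection{Penalty-only step and the extended objective}

Let \(\rho_\star=\max\{\sigma_2(W),1/3\}\). Fix any \(\rho\) and \(R\) with
\begin{equation}
 \rho_\star<\rho<1,\qquad
 0<R\le\min\{R_0,(\rho-\rho_\star)/2\},
 \label{eq:radius}
\end{equation}
and put \(\theta=1-\rho\). Note that \(R<1/3\) and \(\theta<2/3\).

\begin{lemma}[Extended objective]
\label{lem:extension}
Let \(h=f\circ P_{\St}\). For every \(Q\in\St\) and \(H=H^\top\succ0\),
\begin{equation}
 h(QH)=f(Q),\qquad \nabla h(Q)=\grad f(Q).
 \label{eq:extension}
\end{equation}
There is an \(L\ge G\) such that, on every closed ball of radius \(R\)
centered on \(\St\), we have \(\norm{\nabla h}\le L\) and the maps
\(\nabla h\) and \(X\mapsto P_X\nabla f_i(X)\) are \(L\)-Lipschitz.
\end{lemma}

The constant \(L\) depends only on \(p,r,G\) and a common bound for the
first two derivatives of the \(f_i\) on the tube. The next lemma contains
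everything we need to know about landing and communication.

\begin{lemma}[Penalty-only step]
\label{lem:penalty}
Suppose \(d(\Xb)\le R\). Put \(\Yb=\Wb\Phi(\Xb)\) and
\(\delta=d(\Xb)/\sqrt n\). Then
\begin{align}
 \norm{\Yb-\bar\Xb}&\le\rho\,d(\Xb),
 \label{eq:contraction}\\
 h(\widehat Y)&\le f(\bar X)
 +2\delta^2\bigl(\norm{\grad f(\bar X)}+L\delta\bigr).
 \label{eq:cost}
\end{align}
\end{lemma}

Inequality \eqref{eq:contraction} is the contraction of
\citet[Theorem~3.2]{LiHu}. In \eqref{eq:cost}, the factor \(2\delta^2\)
bounds the distance from \(\widehat Y\) to the level set
\(\{h=f(\bar X)\}\), and the other factor bounds the slope of \(h\) nearby.

\subsection{One-step descent}

Write \(\delta_k=d(\Xb_k)/\sqrt n\), \(g_k=\grad f(\bar X_k)\), and
\(M=3L/\theta\). Note that \(M\ge4L\). Our only conditions on the initial
point and the stepsize are
\begin{equation}
 d(\Xb_0)\le R,\qquad
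 0<\alpha_0\le\bar\alpha:=
 \min\Bigl\{\frac{\theta R}{\sqrt n\,G},\ \frac{\theta}{18M}\Bigr\}.
 \label{eq:cap}
\end{equation}

\begin{lemma}[Disagreement]
\label{lem:disagreement}
Under \eqref{eq:cap}, almost surely and for all \(k\ge0\),
\begin{align}
 d(\Xb_{k+1})&\le\norm{\Xb_{k+1}-\bar\Xb_k}\le R,
 \label{eq:tube}\\
 \delta_k&\le\rho^k\delta_0+M\alpha_k,
 \label{eq:pathwise}\\
 \E_k\delta_{k+1}^2&\le\rho\delta_k^2+\frac{2\alpha_k^2}{\theta}
 \Bigl(\norm{g_k}^2+L^2\delta_k^2+\xi^2+\frac{\sigma^2}{b}\Bigr).
 \label{eq:meansquare}
\end{align}
\end{lemma}

Li and Hu prove a finer recursion, in which \(\norm{g_k}^2\) has a
coefficient of order \(\alpha_k^4\). The cruder one suffices, because it will
be multiplied by \(\alpha_k\) and compared with a descent of order
\(\alpha_k\norm{g_k}^2\).

Bound \eqref{eq:pathwise} trades one factor \(\delta_k\) in \eqref{eq:cost}
for the missing stepsize. The result is the usual descent inequality of
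decentralized SGD, plus a geometrically decaying term.

\begin{lemma}[Descent]
\label{lem:descent}
Under \eqref{eq:cap},
\begin{equation}
 \E_kf(\bar X_{k+1})\le f(\bar X_k)-\frac{\alpha_k}{8}\norm{g_k}^2
 +9M^2\alpha_k\delta_k^2+\frac{L\alpha_k^2\sigma^2}{2nb}+L\rho^k\delta_0 .
 \label{eq:descent}
\end{equation}
\end{lemma}

\subsection{Error accumulation and rates}

Adding a multiple of \eqref{eq:meansquare} to \eqref{eq:descent} gives an
inequality that telescopes. Let \(f_\star=\min_{\St}f\).

\begin{theorem}[Unified stochastic bound]
\label{thm:main}
Under Assumptions~\ref{ass:oracle}--\ref{ass:network} and \eqref{eq:cap},
for either stepsize schedule and every \(K\ge1\),
\begin{align}
 \sum_{k<K}\alpha_k\E\norm{\grad f(\bar X_k)}^2
 &\le16\bigl(f(\bar X_0)-f_\star\bigr)
 +\frac{32L}{\theta}\,\frac{d(\Xb_0)}{\sqrt n}\notag\\
 &\quad+\frac{8L\sigma^2}{nb}\sum_{k<K}\alpha_k^2
 +\frac{2880L^2}{\theta^4}\Bigl(\xi^2+\frac{\sigma^2}{b}\Bigr)
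 \sum_{k<K}\alpha_k^3 .
 \label{eq:main}
\end{align}
\end{theorem}

To recover Theorem~3.7 of \citet{LiHu}, put
\[
 \mathcal E_0=f(\bar X_0)-f_\star+d(\Xb_0)^2+\frac{d(\Xb_0)}{\sqrt n},\quad
 C_0=\max\Bigl\{16,\frac{32L}\theta\Bigr\},\quad C_1=8L,\quad
 C_2=\frac{2880L^2}{\theta^4}.
\]
The constants \(C_0,C_1,C_2\) do not involve \(K,b,\sigma,\xi\), or \(n\),
and \eqref{eq:main} gives
\begin{equation}
 \frac{\sum_{k<K}\alpha_k\E\norm{g_k}^2}{\sum_{k<K}\alpha_k}
 \le\frac{C_0\mathcal E_0
 +C_1\frac{\sigma^2}{nb}\sum_{k<K}\alpha_k^2
 +C_2\bigl(\xi^2+\frac{\sigma^2}{b}\bigr)\sum_{k<K}\alpha_k^3}
 {\sum_{k<K}\alpha_k}.
 \label{eq:normalized}
\end{equation}
Their conclusion is \eqref{eq:normalized} with \(nC_2\) in place of \(C_2\).
They assume \(d(\Xb_0)\le R/2\) for a radius with
\(2R+R^2\le\rho-\rho_\star\), which \eqref{eq:radius} and \eqref{eq:cap}
cover. Their theorem holds below a sufficiently small stepsize cap, and the
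cap they construct is at most \(\theta R/(2\sqrt nG)\). Ours has the same
order \(n^{-1/2}\).

\begin{corollary}[Diminishing stepsize]
\label{cor:diminishing}
Under \eqref{eq:cap}, the schedule \(\alpha_k=\alpha_0/\sqrt{k+1}\) gives
\[
 \min_{k<K}\E\norm{g_k}^2\le\frac1{\sqrt K}
 \Bigl[\frac{C_0\mathcal E_0}{\alpha_0}
 +\frac{C_1\alpha_0\sigma^2(1+\log K)}{nb}
 +3C_2\alpha_0^2\Bigl(\xi^2+\frac{\sigma^2}{b}\Bigr)\Bigr].
\]
\end{corollary}

\begin{corollary}[Linear speedup]
\label{cor:speedup}
Let \(d(\Xb_0)\le R\), \(c>0\), and \(m\ge1\). Run \(K\) iterations with the
constant stepsize
\[
 \alpha=\min\Bigl\{\bar\alpha,\
 \frac{c}{1+\sigma\sqrt{K/(nb)}+(m\xi^2K)^{1/3}}\Bigr\}.
\]
Then, for all \(\sigma,\xi\ge0\),
\begin{equation}
 \frac1K\sum_{k<K}\E\norm{g_k}^2
 =O\Bigl(\frac{\sigma}{\sqrt{nbK}}+\frac{(m\xi^2)^{1/3}}{K^{2/3}}
 +\frac nK\Bigr),
 \label{eq:rate}
\end{equation}
where the implied constant depends only on \(c,L,\theta,R\) and an upper
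bound for \(\mathcal E_0\).
\end{corollary}

The choice \(m=n\) gives Corollary~3.9 of \citet{LiHu}, with \(n/K\) in place
of \(n^2/K\). The choice \(m=1\) is better. For \(\sigma>0\), the first term
of \eqref{eq:rate} is then the largest once
\(K\ge n^3\max\{b/\sigma^2,\,b^3\xi^4/\sigma^6\}\). The same calculation with
their rate gives \(n^5\) in place of \(n^3\).

\section{Conclusion}

The convergence of \plados{} rests on two properties of its penalty-only
step: it contracts the distance to the feasible consensus set, and it nearly
preserves \(f\circ P_{\St}\) at the network average. Both follow from one
polynomial identity. Given these, the Euclidean analysis of decentralized SGD
yields the theorem of Li and Hu with a smaller network term. Like theirs, our
result needs an initial stack close to the feasible consensus set and almost
surely bounded stochastic gradients. We have not optimized the dependence on
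the spectral gap.

\appendix

\section{Geometric estimates}
\label{app:geometry}

Since \(R<1/3\), every matrix within distance \(R\) of \(\St\) has all its
singular values in \([2/3,4/3]\).

\begin{proof}[Proof of Lemma~\ref{lem:extension}]
The function \(h\) is \(C^2\) on the matrices of full column rank, and
\(h(QH)=f(Q)\) because \(P_{\St}(QH)=Q\). Taking \(H=I_r+tA\) with \(A\)
symmetric and \(t\) small shows that \(\nabla h(Q)\) has no normal component.
Its tangent component is \(\grad f(Q)\), because \(h=f\) on \(\St\).
Finally, \(\nabla h\) and \(X\mapsto P_X\nabla f_i(X)\) are \(C^1\) near the
compact tube of radius \(R\). Let \(L\ge G\) bound these maps and their
derivatives on that tube. Each ball in the statement is a convex subset of
the tube, so the Lipschitz bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Put \(Q=\bar X\), \(E_i=X_i-Q\), and \(d=d(\Xb)=\norm\Eb\). Substituting
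\(X_i^\top X_i-I_r=2\sym(Q^\top E_i)+E_i^\top E_i\) into \(\phi\) gives
\begin{equation}
 \phi(X_i)=Q+TE_i+N_i,
 \label{eq:expansion}
\end{equation}
where
\[
 TE=E-\tfrac23Q\sym(Q^\top E),\qquad
 N_i=-\tfrac23E_i\sym(Q^\top E_i)-\tfrac13X_iE_i^\top E_i .
\]
The linear map \(T\) is the identity on the tangent space at \(Q\) and
multiplication by \(1/3\) on the normal space, so it is nonexpansive. Also
\(\norm{N_i}\le2\norm{E_i}^2\), whence
\[
 \norm\Nb\le2d^2\le2Rd,\qquad \norm{\widehat N}\le2\delta^2 .
\]
Write the polar decomposition \(\widehat X=QH\). Then
\(\widehat E=Q(H-I_r)\) is normal, so \(T\widehat E=\widehat E/3\).

\emph{Contraction.} Applied blockwise, \(T\) commutes with \(\Jb\). Since
\((\Wb-\Jb)\Jb=0\),
\[
 \Wb T\Eb=\tfrac13\Jb\Eb+(\Wb-\Jb)T(\Eb-\Jb\Eb).
\]
The first term has equal blocks and the second has average zero. They are
therefore orthogonal, and
\[
 \norm{\Wb T\Eb}^2\le\tfrac19\norm{\Jb\Eb}^2
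 +\sigma_2(W)^2\norm{\Eb-\Jb\Eb}^2\le\rho_\star^2d^2 .
\]
As \(\norm W_2=1\), we get
\(\norm{\Yb-\bar\Xb}=\norm{\Wb T\Eb+\Wb\Nb}\le(\rho_\star+2R)d\le\rho d\).

\emph{Objective.} Mixing preserves averages, so \eqref{eq:expansion} gives
\[
 \widehat Y=Z+\widehat N,\qquad Z:=Q+\widehat E/3=Q(2I_r+H)/3 .
\]
By \eqref{eq:extension}, \(h(Z)=f(Q)\). We have \(\norm{Z-Q}\le\delta/3\),
and \(\norm{\widehat Y-Q}\le\delta\) by \eqref{eq:contraction}. Hence
\(\norm{\nabla h}\le\norm{\grad f(Q)}+L\delta\) on the segment from \(Z\) to
\(\widehat Y\). This segment has length at most \(2\delta^2\), and the mean
value theorem gives \eqref{eq:cost}.
\end{proof}

\section{Stochastic recursion and one-step descent}
\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:disagreement}]
If \(\norm X_2\le4/3\) and \(A=\sym(X^\top U)\), then
\[
 \norm{P_XU}^2=\norm U^2-2\norm A^2+\norm{XA}^2\le\norm U^2 .
\]
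So \(d(\Xb_k)\le R\) implies \(\norm{\Sb_k}\le\sqrt nG\). By
\eqref{eq:contraction} and \eqref{eq:cap}, it then implies
\begin{equation}
 d(\Xb_{k+1})\le\norm{\Xb_{k+1}-\bar\Xb_k}
 \le\rho\,d(\Xb_k)+\alpha_k\norm{\Sb_k}\le\rho R+\theta R=R .
 \label{eq:triangle}
\end{equation}
Induction proves \eqref{eq:tube}.

By \eqref{eq:triangle}, \(\delta_{k+1}\le\rho\delta_k+G\alpha_k\). For
\(k\ge1\), unrolling gives
\[
 \delta_k-\rho^k\delta_0\le G\sum_{\ell<k}\rho^{k-1-\ell}\alpha_\ell
 \le\frac G\theta\cdot\frac1k\sum_{\ell<k}\alpha_\ell
 \le\frac{3G\alpha_k}{\theta}\le M\alpha_k .
\]
The second step is Chebyshev's sum inequality: the weights
\(\rho^{k-1-\ell}\) increase with \(\ell\) and sum to at most \(1/\theta\),
while \(\alpha_\ell\) is nonincreasing. The third step is clear for constant
stepsizes. For diminishing ones it follows from
\(k^{-1}\sum_{\ell<k}\alpha_\ell\le2\alpha_0/\sqrt k\le3\alpha_k\).
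This proves \eqref{eq:pathwise}, the case \(k=0\) being trivial.

Since \(\rho+\theta=1\), convexity gives
\((\rho x+y)^2\le\rho x^2+y^2/\theta\). Applied to \eqref{eq:triangle}, this
yields
\(\delta_{k+1}^2\le\rho\delta_k^2+\alpha_k^2\norm{\Sb_k}^2/(\theta n)\).
To bound the last term, use
\begin{equation}
 \frac1n\sum_i\norm{G_{i,k}-\grad f_i(\bar X_k)}^2\le L^2\delta_k^2,
 \qquad
 \frac1n\sum_i\norm{\grad f_i(\bar X_k)}^2\le\norm{g_k}^2+\xi^2 .
 \label{eq:gradients}
\end{equation}
The first inequality comes from Lemma~\ref{lem:extension}. The second comes
from Assumption~\ref{ass:heterogeneity}, because the
\(\grad f_i(\bar X_k)\) have average \(g_k\) and \(P_{\bar X_k}\) is
nonexpansive. Thus
\[
 \frac1n\E_k\norm{\Sb_k}^2
 \le\frac1n\sum_i\norm{G_{i,k}}^2+\frac{\sigma^2}b
 \le2L^2\delta_k^2+2\norm{g_k}^2+2\xi^2+\frac{\sigma^2}b,
\]
and \eqref{eq:meansquare} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
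We drop the index \(k\) from \(\alpha,\delta,g,\bar X,\widehat Y,\widehat S\),
and \(\widehat G\).

\emph{Gradient step.} We have \(f(\bar X_{k+1})=h(\widehat X_{k+1})\) and
\(\widehat X_{k+1}=\widehat Y-\alpha\widehat S\). By \eqref{eq:contraction}
and \eqref{eq:tube}, both \(\widehat Y\) and \(\widehat X_{k+1}\) lie in the
ball of radius \(R\) about \(\bar X\), where \(\nabla h\) is \(L\)-Lipschitz.
Conditional independence gives
\(\E_k\norm{\widehat S}^2\le\norm{\widehat G}^2+\sigma^2/(nb)\). The matrix
\(u=\nabla h(\widehat Y)\) is determined before the \(k\)th round of
sampling. So the descent lemma and \(L\alpha\le1\) give
\begin{align*}
 \E_kf(\bar X_{k+1})-h(\widehat Y)
 &\le-\alpha\ip u{\widehat G}+\frac\alpha2\norm{\widehat G}^2
 +\frac{L\alpha^2\sigma^2}{2nb}\\
 &=\frac\alpha2\bigl(\norm{u-\widehat G}^2-\norm u^2\bigr)
 +\frac{L\alpha^2\sigma^2}{2nb}.
\end{align*}
Now \(\norm{u-g}\le L\delta\) by \eqref{eq:extension} and
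\eqref{eq:contraction}, and \(\norm{\widehat G-g}\le L\delta\) by
\eqref{eq:gradients}. Therefore \(\norm{u-\widehat G}^2\le4L^2\delta^2\) and
\(\norm u^2\ge\frac12\norm g^2-L^2\delta^2\), so
\begin{equation}
 \E_kf(\bar X_{k+1})-h(\widehat Y)
 \le-\frac\alpha4\norm g^2+\frac52L^2\alpha\delta^2
 +\frac{L\alpha^2\sigma^2}{2nb}.
 \label{eq:gradient-step}
\end{equation}

\emph{Penalty-only step.} Since \(\delta\le1/3\) and \(\norm g\le L\), we
have \(2\delta(\norm g+L\delta)\le L\). Applying \eqref{eq:pathwise} to one
factor \(\delta\) in \eqref{eq:cost} gives
\begin{align}
 h(\widehat Y)-f(\bar X)
 &\le L\rho^k\delta_0+2M\alpha\delta(\norm g+L\delta)\notag\\
 &\le L\rho^k\delta_0+\frac\alpha8\norm g^2+(8M^2+2ML)\alpha\delta^2,
 \label{eq:penalty-step}
\end{align}
where the last line uses \(2xy\le x^2/8+8y^2\). Add
\eqref{eq:gradient-step} and \eqref{eq:penalty-step}. Since \(L\le M/4\), we
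have \(8M^2+2ML+\frac52L^2\le9M^2\), and \eqref{eq:descent} follows.
\end{proof}

\section{Error accumulation and rate proofs}
\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put \(\lambda=10M^2/\theta\), \(v=\xi^2+\sigma^2/b\), and
\[
 V_k=f(\bar X_k)-f_\star+\lambda\alpha_k\delta_k^2\ge0 .
\]
By \eqref{eq:cap}, \(2\lambda\alpha_k^2/\theta\le20/18^2\le1/16\). Since
\(\alpha_{k+1}\le\alpha_k\), inequality \eqref{eq:meansquare} gives
\[
 \lambda\bigl(\alpha_{k+1}\E_k\delta_{k+1}^2-\alpha_k\delta_k^2\bigr)
 \le-10M^2\alpha_k\delta_k^2
 +\frac{\alpha_k}{16}\bigl(\norm{g_k}^2+L^2\delta_k^2\bigr)
 +\frac{2\lambda v}{\theta}\alpha_k^3 .
\]
Add \eqref{eq:descent}. The coefficient of \(\alpha_k\delta_k^2\) becomes
\(-M^2+L^2/16\le0\), and \(2\lambda/\theta=180L^2/\theta^4\). Hence
\[
 \frac{\alpha_k}{16}\norm{g_k}^2\le V_k-\E_kV_{k+1}+L\rho^k\delta_0
 +\frac{L\sigma^2}{2nb}\alpha_k^2+\frac{180L^2v}{\theta^4}\alpha_k^3 .
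\]
Take expectations and sum over \(k<K\). The \(V_k\) telescope to at most
\(V_0\), and \(\sum_kL\rho^k\delta_0\le L\delta_0/\theta\). Finally,
\(\lambda\alpha_0\le M\) and \(\delta_0\le1/3\) give
\(V_0\le f(\bar X_0)-f_\star+L\delta_0/\theta\). Multiplying by \(16\) proves
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diminishing}]
The minimum is at most the left side of \eqref{eq:normalized}. On the right
side use \(\sum_{k<K}\alpha_k\ge\alpha_0\sqrt K\),
\(\sum_{k<K}\alpha_k^2\le\alpha_0^2(1+\log K)\), and
\(\sum_{k<K}\alpha_k^3\le3\alpha_0^3\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speedup}]
By \eqref{eq:normalized}, the left side of \eqref{eq:rate} is at most
\[
 \frac{C_0\mathcal E_0}{\alpha K}+\frac{C_1\alpha\sigma^2}{nb}
 +C_2\alpha^2\xi^2+\frac{C_2\alpha^2\sigma^2}{b}.
\]
The definition of \(\alpha\) gives
\[
 \frac1{\alpha K}\le\frac{\bar\alpha^{-1}+c^{-1}}{K}
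 +\frac{\sigma}{c\sqrt{nbK}}+\frac{(m\xi^2)^{1/3}}{cK^{2/3}},
\]
and \(\bar\alpha^{-1}=O(\sqrt n)\). It also gives
\(\alpha\sigma\le c\sqrt{nb/K}\) and \(\alpha\xi^{2/3}\le cK^{-1/3}\), so
\[
 \frac{\alpha\sigma^2}{nb}\le\frac{c\sigma}{\sqrt{nbK}},\qquad
 \alpha^2\xi^2\le\frac{c^2\xi^{2/3}}{K^{2/3}},\qquad
 \frac{\alpha^2\sigma^2}{b}\le\frac{c^2n}{K}.
\]
Together these four bounds prove \eqref{eq:rate}.
\end{proof}

\end{document}
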